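\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}

\DeclareMathOperator{\dive}{div}
\DeclareMathOperator{\per}{Per}
\def\eps{{\varepsilon}}
\def\R{\mathbb{R}}
\def\O{\Omega}
\def\Ob{\overline{\Omega}}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\bib}[4]{\bibitem{#1}{\sc#2: }{\it#3. }{#4.}}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{teo}{Theorem}[section]
\newtheorem{prop}[teo]{Proposition}
\theoremstyle{remark}
\newtheorem{oss}[teo]{Remark}

\title[Optimal regions without weak compactness]{Optimal regions for congested transport without weak compactness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Traffic in a region $\O$ is less congested in a subset $C$, which a planner chooses at a price proportional to its perimeter. Buttazzo, Carlier and Guarino Lo Bianco proved that an optimal $C$ exists, by means of weak compactness in $L^1$ and of the strong-weak lower semicontinuity theorem. We give a short proof, under the same assumptions, that uses neither. Since enlarging $C$ never increases the transport cost, the competing fluxes form a decreasing sequence of convex sets. From these sets we select a Cauchy sequence in $L^1$, and Fatou's lemma concludes.
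\end{abstract}

\maketitle

\section{Introduction}\label{sintro}

A city that can afford to improve only some of its roads has to decide where to do so, weighing the time saved by drivers against the cost of the works. A continuous model of this decision was proposed by Buttazzo, Carlier and Guarino Lo Bianco in \cite{bcg}; for congestion in mass transportation in general, see for instance \cite{cajisa}.

The city is a bounded Lipschitz domain $\O\subset\R^d$. Two probability measures $f^+$ and $f^-$ describe the origins and the destinations of the trips, and $f=f^+-f^-$. A traffic flux $\sigma$ is admissible when it solves $-\dive\sigma=f$ weakly, with no flow through $\partial\O$, that is, when it belongs to
$$\Gamma_f=\Big\{\sigma\in L^1(\O;\R^d)\ :\ \int_\O\sigma\cdot\nabla\phi\,dx=\int\phi\,df\quad\hbox{for all }\phi\in C^\infty(\Ob)\Big\}.$$
This set is convex, and it is closed in $L^1$ because each $\nabla\phi$ is bounded. Congestion on improved and on ordinary roads is measured by two functions $H_1,H_2:\R^d\to[0,+\infty)$. As in \cite{bcg}, they are continuous and convex, and satisfy
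\be\label{hyp}
H_1\le H_2,\qquad\lim_{|s|\to+\infty}\frac{H_1(s)}{|s|}=+\infty.
\ee
If the roads are improved in a measurable set $C\subset\O$, the cost of a flux and the best transport cost are
\be\label{costf}
J(C,\sigma)=\int_C H_1(\sigma)\,dx+\int_{\O\setminus C}H_2(\sigma)\,dx,\qquad F(C)=\inf_{\sigma\in\Gamma_f}J(C,\sigma),
\ee
both with values in $[0,+\infty]$. Given $k>0$, the planner has to solve
\be\label{minpb}
\min\big\{F(C)+k\per(C)\ :\ C\subset\O\hbox{ measurable}\big\},
\ee
where $\per$ is the De Giorgi perimeter. The same penalization was studied earlier for two-phase conductors in \cite{ambu}.

The existence of a solution to \eqref{minpb} is Theorem 2.1 of \cite{bcg}. The perimeter makes a minimizing sequence of regions compact, so the real task is to produce a good flux for the limit region. In \cite{bcg} this is done by quoting two general results. The first is the weak compactness in $L^1$ of sequences with bounded superlinear energy (De La Vall\'ee Poussin and Dunford--Pettis). The second is the strong-weak lower semicontinuity theorem for integral functionals \cite{ioffe,bu89}. The latter can be derived from Mazur's lemma, as in \cite[Chapter VIII]{ekte}, or from the theorems of Egorov and Lusin and Jensen's inequality on fine partitions, as in \cite{roso}. Either way, one must first produce a weak limit.

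The purpose of this note is to show that both results can be avoided, together with weak topologies and uniform integrability. We use the order $H_1\le H_2$, which gives the monotonicity
\be\label{mono}
C\subset C'\quad\Longrightarrow\quad J(C',\sigma)\le J(C,\sigma).
\ee
Replacing a sequence of regions $C_n$ by the unions $\bigcup_{j\ge n}C_j$ then turns the semicontinuity of $F$ into a question about nested convex sets of fluxes. In each of these sets we take a flux that almost minimizes $\int_\O\sqrt{1+|\sigma|^2}\,dx$, and one pointwise inequality shows that these fluxes converge in norm. Thus the only theorems applied to the fluxes are the completeness of $L^1$ (with a.e.\ convergence along a subsequence) and Fatou's lemma. For the regions we use the same compactness property as \cite{bcg}; its short classical proof is recalled in Appendix \ref{Aa}.

The devices involved have a history. Passing to suprema of tails is the usual way to prove Fatou's lemma itself. Selecting almost minimizers of a strictly convex functional is the idea behind the projection theorem in Hilbert spaces. It was applied to nested convex hulls by Delbaen and Schachermayer \cite[Lemma A1.1]{desc}, to obtain convergence in probability, and our Step 2 below is an adaptation of their argument. Beiglb\"ock, Schachermayer and Veliyev \cite[Lemma 2.1]{bsv} use the Hilbertian version as a substitute for the Dunford--Pettis theorem, and reach $L^1$ through uniform integrability, truncation and a diagonal procedure; here inequality \eqref{point} takes the place of those three steps. For strict convexity as a source of strong convergence in the calculus of variations we refer to \cite{vis,boga}. What we contribute is the reduction of \eqref{minpb} to nested sets and the resulting direct proof.

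\section{Perimeter penalization: existence of an optimal region}\label{sperim}

In this section we prove the existence theorem of \cite{bcg}. Neither $F$ nor $\per$ changes when a set is modified on a Lebesgue negligible set; since $|\partial\O|=0$, it makes no difference whether regions are taken in $\O$ or in $\Ob$.

\begin{teo}\label{exper}
Let $k>0$, and suppose that some set of finite perimeter in $\Ob$ has finite cost $F$. Then problem \eqref{minpb} has a solution $C$, and the infimum defining $F(C)$ is attained.
\end{teo}

\begin{proof}
The infimum $\mu$ in \eqref{minpb} is finite and $F\ge0$, so a minimizing sequence $(C_n)$ has bounded perimeters. By Proposition \ref{appen}, after passing to a subsequence, $1_{C_n}\to1_C$ a.e.\ and $\per(C)\le\liminf_n\per(C_n)$ for some $C\subset\O$. Setting $\ell=\liminf_nF(C_n)$, we get $\ell+k\per(C)\le\mu$. It is therefore enough to find $\sigma\in\Gamma_f$ with $J(C,\sigma)\le\ell$.

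\smallskip
{\it Step 1: nested sets of fluxes.} For $n\ge1$ put
$$U_n=\bigcup_{j\ge n}C_j,\qquad K_n=\Big\{\sigma\in\Gamma_f\ :\ J(U_n,\sigma)\le\ell+\frac1n\Big\}.$$
Each $K_n$ is convex. By \eqref{mono} we have $K_{n+1}\subset K_n$, because $U_{n+1}\subset U_n$. Again by \eqref{mono}, $K_n$ is nonempty, because $U_n$ contains some $C_j$ with $F(C_j)<\ell+1/n$. Moreover, since $H_1\le H_2$,
\be\label{bound}
\int_\O H_1(\sigma)\,dx\le\ell+1\qquad\hbox{for all }\sigma\in K_1.
\ee

\smallskip
{\it Step 2: a Cauchy sequence.} Let
$$g(s)=\sqrt{1+|s|^2},\qquad D(s,t)=g(s)+g(t)-2g\Big(\frac{s+t}2\Big).$$
As $g$ is strictly convex, $D\ge0$, with equality only if $s=t$. By \eqref{hyp}, $g-H_1$ is bounded above. Hence, by \eqref{bound}, the nondecreasing sequence
$$a_n=\inf_{\sigma\in K_n}\int_\O g(\sigma)\,dx$$
has a finite limit $a$. Choose $\sigma_n\in K_n$ with $\int_\O g(\sigma_n)\,dx\le a+1/n$. For $j\ge n$ the midpoint of $\sigma_n$ and $\sigma_j$ lies in $K_n$, so that
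\be\label{gap}
\int_\O D(\sigma_n,\sigma_j)\,dx\le2\Big(a+\frac1n-a_n\Big).
\ee

Fix $\eps>0$. The set of pairs $(s,t)\in\R^d\times\R^d$ with $|s-t|\ge\eps\big(1+H_1(s)+H_1(t)\big)$ is compact, because $H_1$ is continuous and superlinear, and it does not meet the diagonal. On this set the continuous function $|s-t|/D(s,t)$ is bounded by some $M_\eps\ge0$. Consequently
\be\label{point}
|s-t|\le\eps\big(1+H_1(s)+H_1(t)\big)+M_\eps D(s,t)\qquad\hbox{for all }s,t\in\R^d.
\ee
Integrating, and using \eqref{bound} and \eqref{gap}, we find
$$\sup_{j\ge n}\|\sigma_n-\sigma_j\|_{L^1}\le\eps\big(|\O|+2\ell+2\big)+2M_\eps\Big(a+\frac1n-a_n\Big).$$
Letting $n\to\infty$ and then $\eps\to0$ shows that $(\sigma_n)$ is a Cauchy sequence in $L^1$. Its limit $\sigma$ belongs to the closed set $\Gamma_f$.

\smallskip
{\it Step 3: passage to the limit.} Along a subsequence $\sigma_n\to\sigma$ a.e., while $1_{U_n}=\sup_{j\ge n}1_{C_j}\to1_C$ a.e. Since $H_1$ and $H_2$ are continuous and nonnegative, Fatou's lemma along this subsequence gives
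\[J(C,\sigma)\le\liminf_nJ(U_n,\sigma_n)\le\ell.\qedhere\]
\end{proof}

\begin{oss}
The convergence of the regions entered Steps 1--3 only to identify the limit of $1_{U_n}$, which is always the characteristic function of $\bigcap_nU_n$. So we have proved that
$$F\Big(\bigcap_{n\ge1}\bigcup_{j\ge n}C_j\Big)\le\liminf_nF(C_n)$$
for every sequence of measurable subsets of $\O$. Applied to a constant sequence, the same steps show that the infimum in \eqref{costf} is attained whenever it is finite. Our $F$ thus agrees with that of \cite{bcg}, where it is written as a minimum.
\end{oss}

\begin{oss}
A reader willing to quote weak compactness in $L^1$ can finish right after Step 1, still without the strong-weak semicontinuity theorem. The sets $K_n$ are convex and, by Fatou's lemma, closed in $L^1$; by \eqref{bound} they are then weakly compact. Being nonempty and nested, they have a common point $\sigma$, and monotone convergence yields $J(C,\sigma)=\lim_nJ(U_n,\sigma)\le\ell$.
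\end{oss}

\begin{oss}
We have taken $\per(C)$ to be the perimeter in $\R^d$. If only the part of the boundary inside $\O$ is charged, existence is immediate: the region $C=\O$ then has zero perimeter, and it minimizes $F$ by \eqref{mono}.
\end{oss}

\appendix
\section{A compactness property of the perimeter}\label{Aa}

For completeness we include the classical proof (see for instance \cite[Chapter 3]{afp00}) of the one fact we have used about the perimeter
$$\per(C)=\sup\Big\{\int_C\dive V\,dx\ :\ V\in C^1_c(\R^d;\R^d),\ |V|\le1\Big\}.$$

\begin{prop}\label{appen}
Let $C_n\subset\O$ be measurable sets with $\per(C_n)\le P<+\infty$. There is a measurable $C\subset\O$ such that, along a subsequence, $1_{C_n}\to1_C$ a.e.\ and $\per(C)\le\liminf_n\per(C_n)$.
\end{prop}

\begin{proof}
Let $h\in\R^d$ and $\psi\in C^1_c(\R^d)$ with $|\psi|\le1$. The field $V(x)=h\int_0^1\psi(x+th)\,dt$ satisfies $|V|\le|h|$ and $\dive V=\psi(\cdot+h)-\psi$. Using it in the definition of the perimeter and taking the supremum over $\psi$, we obtain
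$$\|1_{C_n}(\cdot-h)-1_{C_n}\|_{L^1(\R^d)}\le P|h|.$$
Hence $\|\rho_\delta*1_{C_n}-1_{C_n}\|_{L^1}\le P\delta$, where $\rho_\delta$ is a standard mollifier supported in the ball of radius $\delta$. For fixed $\delta$ the functions $\rho_\delta*1_{C_n}$ are uniformly bounded and equi-Lipschitz, so by the Arzel\`a--Ascoli theorem they form a totally bounded subset of $L^1(\O)$. As $\delta$ is arbitrary, so do the functions $1_{C_n}$. A subsequence therefore converges in $L^1$ and a.e., necessarily to a characteristic function $1_C$. Finally, the perimeter is a supremum of $L^1$-continuous functionals, hence lower semicontinuous.
\end{proof}

\end{document}
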